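\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xstar}{X^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\newcommand{\Rs}{R_{\mathrm{sharp}}}

\title{Confinement of Subgradient Trajectories by a Single Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant step size, the subgradient method can leave a near-optimal sublevel set after entering it. Dwork, Tsao, Balb\'as, Coleman, and Pauly bounded how far it can then move from the optimal set. This note gives a simpler proof of their Hausdorff confinement theorem. The standard distance inequality, summed from the initial point, bounds the entrance time. The same sum, started at the most recent visit to the sublevel set, gives the confinement radius, so no separate invariance argument is needed. The proof also shows that the Hausdorff term in the radius can be dropped after the entrance iteration. The radius for weak sharp minima follows by a substitution, and the asymptotic bound follows without assuming that the optimal set is compact.
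\end{abstract}

\section{Introduction}

The subgradient method is a basic tool for minimizing nonsmooth convex functions. When its step size is fixed, the iterates may oscillate forever, and one would like to know how far the oscillation carries them from the minimizers.

The classical analysis sums a one-step distance inequality from the initial point and bounds the best objective value found \cite{shor,boyd}. Dwork et al.\ \cite{dwork} recently bounded the rest of the trajectory. Their Hausdorff confinement theorem \cite[Theorem~5]{dwork} states that the iterates reach a near-optimal sublevel set and afterwards stay within an explicit distance of the optimal set. Its proof has two parts. A summation shows that the sublevel set is reached. An induction, with one case for iterates inside the set and one for iterates outside it, then shows that a neighborhood of the optimal set is invariant. Nedi\'c and Bertsekas \cite{nedic} used an induction of this kind for diminishing step sizes. Johnstone and Moulin \cite[Theorem~1, part~1]{johnstone} gave a very concise one for constant step sizes, under H\"olderian growth and with a coarser radius. That induction gives boundedness, and the approach to the neighborhood is again argued separately.

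A different technique is to look back from the present to the last time a sequence visited a given set. It is familiar from the theory of queues \cite{loynes}. For the subgradient method, Beretta et al.\ \cite[Section~4]{beretta} used last visits to bands of objective values to bound the objective error of the final iterate.

This note applies that technique to the confinement theorem. Starting the classical sum at the last visit to the sublevel set makes the second part of the known proof unnecessary, since entrance and confinement become two instances of one inequality. The complete proof consists of Lemma~\ref{lem:sum} and the proof of Theorem~\ref{thm:main}. The resulting statement is somewhat stronger than the original, and the asymptotic and sharp-minimum bounds of \cite{dwork} follow from it with no further analysis of the iteration.

\section{Background}

The assumptions throughout are those of \cite{dwork}. The set $C\subseteq\R^n$ is nonempty, closed, and convex, the function $f:\R^n\to\R$ is convex and continuous, and $\fstar=\inf_C f$ is finite. From $x_0\in C$, the iterates are generated by
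\begin{equation*}
 x_{k+1}=\proj_C(x_k-\alpha g_k),\qquad g_k\in\partial f(x_k),\qquad \norm{g_k}\leq G,
\end{equation*}
with constants $\alpha,G>0$. Only the subgradients actually selected are required to be bounded by $G$. Write
\begin{equation*}
 e(x)=f(x)-\fstar,\qquad S_\delta=\{x\in C:e(x)\leq\delta\},\qquad \Xstar=S_0,\qquad \delta_0=\alpha G^2/2 .
\end{equation*}
For a given $\delta$, let $\tau$ be the first index with $x_\tau\in S_\delta$, and let $\tau=\infty$ if there is none.

The only tool needed is the classical summed inequality \cite{boyd}, with an arbitrary starting index.

\begin{lemma}[Summed distance inequality]
\label{lem:sum}
For all $y\in C$ and $0\leq j\leq k$,
\begin{equation*}
 \norm{x_k-y}^2\leq\norm{x_j-y}^2+2\alpha\sum_{i=j}^{k-1}\bigl(\delta_0-e(x_i)+e(y)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Projecting onto $C$ does not increase the distance to $y$, and $\langle g_i,x_i-y\rangle\geq e(x_i)-e(y)$ by the definition of a subgradient. Hence
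\begin{equation*}
 \norm{x_{i+1}-y}^2\leq\norm{x_i-y-\alpha g_i}^2\leq\norm{x_i-y}^2-2\alpha\bigl(e(x_i)-e(y)\bigr)+\alpha^2G^2 .
\end{equation*}
Substitute $\alpha^2G^2=2\alpha\delta_0$ and sum over $j\leq i<k$.
\end{proof}

When $\Xstar\neq\varnothing$, write $d(x)=\dist(x,\Xstar)$ and $d_k=d(x_k)$. Choosing $y$ to be the minimizer nearest to $x_j$ gives
\begin{equation}
 d_k^2\leq d_j^2+2\alpha\sum_{i=j}^{k-1}\bigl(\delta_0-e(x_i)\bigr)\qquad(0\leq j\leq k).
 \label{eq:sum}
\end{equation}

\section{Entrance and Hausdorff confinement from one sum}

This section first records the entrance bound that holds even without minimizers. It then proves the confinement theorem and derives the asymptotic bound from it.

\subsection{Entrance without a minimizer}

The following is \cite[Theorem~2]{dwork}, with the usual proof. It is included for completeness and is not used later.

\begin{theorem}[Finite-time entrance]
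\label{thm:entrance}
Let $0<\eta<\delta-\delta_0$, and choose any $y\in C$ with $e(y)<\eta$. Then
$\tau\leq\norm{x_0-y}^2/\bigl(2\alpha(\delta-\eta)-\alpha^2G^2\bigr)$.
\end{theorem}

\begin{proof}
Since $e(x_i)>\delta$ for $i<\tau$, Lemma~\ref{lem:sum} with $j=0$ gives $0\leq\norm{x_0-y}^2-2\alpha(\delta-\eta-\delta_0)k$ for every integer $k$ with $0\leq k\leq\tau$.
\end{proof}

\subsection{Confinement from the last visit}

From now on, $\Xstar\neq\varnothing$. The radius in \cite{dwork} is expressed through the quantities
\begin{equation}
 H_\delta=\sup_{x\in S_\delta}d(x),\qquad
 Q_{\delta,\alpha}=\sup_{x\in S_\delta}\left\{d(x)^2+2\alpha\bigl(\delta_0-e(x)\bigr)\right\},
 \label{eq:HQ}
\end{equation}
which may be infinite. The first is the Hausdorff distance between $S_\delta$ and its subset $\Xstar$.

\begin{theorem}[Hausdorff confinement]
\label{thm:main}
For every $\delta\geq\delta_0$,
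\begin{align}
 d_k^2&\leq d_0^2-2\alpha(\delta-\delta_0)k &&\text{for } k\leq\tau, \label{eq:before}\\
 d_k^2&\leq Q_{\delta,\alpha} &&\text{for } k>\tau. \label{eq:after}
\end{align}
In particular, if $\delta>\delta_0$, then $\tau\leq d_0^2/(2\alpha\delta-\alpha^2G^2)<\infty$, and
\begin{equation}
 d_k\leq\max\left\{H_\delta,\sqrt{Q_{\delta,\alpha}}\right\}\leq\sqrt{H_\delta^2+\alpha^2G^2}
 \qquad\text{for all } k\geq\tau .
 \label{eq:confinement}
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eq:sum}, each summand with $x_i\notin S_\delta$ is less than $\delta_0-\delta\leq0$. Taking $j=0$ gives \eqref{eq:before}. For $k>\tau$, take $j$ to be the \emph{last} index before $k$ with $x_j\in S_\delta$. Every summand after the first is then negative, so
\begin{equation*}
 d_k^2\leq d_j^2+2\alpha\bigl(\delta_0-e(x_j)\bigr)\leq Q_{\delta,\alpha}.
\end{equation*}

The bound on $\tau$ follows from \eqref{eq:before} because $d_k^2\geq0$. The bounds \eqref{eq:confinement} follow from \eqref{eq:after} because $d_\tau\leq H_\delta$ and, as $e\geq0$ on $C$, $Q_{\delta,\alpha}\leq H_\delta^2+\alpha^2G^2$.
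\end{proof}

Any index $j$ with $x_j\in S_\delta$ satisfies $j\geq\tau$, so \eqref{eq:confinement} holds for all $k\geq j$. Thus Theorem~\ref{thm:main} contains every assertion of \cite[Theorem~5]{dwork}, together with the entrance bound \cite[Corollary~3]{dwork} on which that theorem relies.

It adds two things. First, the term $H_\delta$ in the maximum is needed only at $k=\tau$. For example, take $f(x)=|x|$ on $\R$, with $G=1$ and $\delta=2\alpha$. Then $H_\delta=2\alpha$ and $Q_{\delta,\alpha}=\sup_{|x|\leq2\alpha}(|x|-\alpha)^2=\alpha^2$, so \eqref{eq:after} halves the radius. Second, the threshold value $\delta=\delta_0$ is allowed, which gives a radius that does not depend on $\delta$.

\begin{corollary}[Invariant neighborhoods]
\label{cor:invariant}
Let $R_0=\sqrt{Q_{\delta_0,\alpha}}$. Then $d_k\leq\max\{d_j,R_0\}$ whenever $k\geq j$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:before} and \eqref{eq:after}, with $\delta=\delta_0$, to the trajectory $x_j,x_{j+1},\ldots$.
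\end{proof}

\subsection{The asymptotic bound without compactness}

To let $\delta$ decrease to $\delta_0$, Dwork et al.\ assume that $\Xstar$ is compact and establish right-continuity of $H_\delta$ and $Q_{\delta,\alpha}$ through two subsequence arguments. A standard consequence of convexity can replace this step. Estimates of its type appear in Robinson \cite{robinson} and in Yang and Lin \cite[Lemma~4]{yang}.

\begin{lemma}[Scaling of sublevel sets]
\label{lem:scale}
For $\delta>0$ and $t\geq1$, $H_{t\delta}\leq tH_\delta$.
\end{lemma}

\begin{proof}
Let $x\in S_{t\delta}$, and let $p$ be the minimizer nearest to $x$. By convexity, $z=p+(x-p)/t$ lies in $S_\delta$. Therefore $d(x)\leq\norm{x-z}+d(z)\leq(1-1/t)\,d(x)+H_\delta$, that is, $d(x)\leq tH_\delta$.
\end{proof}

\begin{corollary}[Asymptotic bound]
\label{cor:limit}
For every $\varepsilon>0$, $d_k\leq(1+\varepsilon)R_0$ whenever $k\geq d_0^2/(\varepsilon\alpha^2G^2)$. Hence
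\begin{equation}
 \limsup_{k\to\infty}d_k\leq R_0\leq\sqrt{H_{\delta_0}^2+\alpha^2G^2}.
 \label{eq:limit}
\end{equation}
If $\Xstar$ is compact, these two bounds are finite, and they tend to zero as $\alpha\to0^+$ with $G$ fixed.
\end{corollary}

\begin{proof}
Since $\delta_0-e\geq0$ on $S_{\delta_0}$, definition \eqref{eq:HQ} gives $H_{\delta_0}\leq R_0$. Take $\delta=(1+\varepsilon)\delta_0$. Then $\tau\leq d_0^2/(\varepsilon\alpha^2G^2)$ by Theorem~\ref{thm:main}, and $d_\tau\leq H_\delta\leq(1+\varepsilon)R_0$ by Lemma~\ref{lem:scale}. Corollary~\ref{cor:invariant} extends this bound to all $k\geq\tau$. Letting $\varepsilon\to0^+$ gives the first inequality in \eqref{eq:limit}, and the second follows from \eqref{eq:HQ} as before.

Now let $\Xstar$ be compact and let $r>0$. The set $K=\{x\in C:d(x)=r\}$ is compact and $e$ is positive on it, so $K$ is disjoint from $S_\delta$ for all small $\delta>0$. For such $\delta$, the continuous function $d$ takes the value $0$ but not the value $r$ on the convex set $S_\delta$, so $H_\delta\leq r$. Thus $H_\delta\to0$ as $\delta\to0^+$, and Lemma~\ref{lem:scale} shows that every $H_\delta$ is finite. Since $\delta_0=\alpha G^2/2$, the last assertion follows.
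\end{proof}

This recovers \cite[Corollary~9]{dwork} and shows that its inequalities hold for every nonempty optimal set.

\section{The radius for weak sharp minima}

The objective has a weak sharp minimum with modulus $\mu>0$ if $e(x)\geq\mu\,d(x)$ for all $x\in C$ \cite{burke}. For such objectives, \cite[Theorem~11 and Corollary~12]{dwork} are proved by a second induction and a second summation. With Corollary~\ref{cor:invariant} available, it is enough to estimate $R_0$. The estimate, like the one in \cite{dwork}, bounds a convex quadratic by its endpoint values.

\begin{theorem}[Sharp-minimum confinement]
\label{thm:sharp}
Suppose $f$ has a weak sharp minimum with modulus $\mu$, and let $\Rs=\max\{\alpha G,\ \alpha G^2/(2\mu)\}$. Then $d_k\leq\max\{d_j,\Rs\}$ whenever $k\geq j$. For each $r>\Rs$, some index $j\leq d_0^2/(2\alpha\mu r-\alpha^2G^2)$ satisfies $d_j\leq r$. Consequently, $\limsup_{k\to\infty}d_k\leq\Rs$.
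\end{theorem}

\begin{proof}
For $x\in S_{\delta_0}$, write $e(x)=t\delta_0$ with $0\leq t\leq1$. Then
\begin{equation*}
 d(x)^2+2\alpha\bigl(\delta_0-e(x)\bigr)\leq t^2(\delta_0/\mu)^2+(1-t)(\alpha G)^2\leq(t^2+1-t)\Rs^2\leq\Rs^2 .
\end{equation*}
Hence $R_0\leq\Rs$, and Corollary~\ref{cor:invariant} gives the first claim. For the second, apply Theorem~\ref{thm:main} with $\delta=\mu r>\delta_0$ and note that $d_\tau\leq\delta/\mu=r$. Together, the two claims give $\limsup_k d_k\leq r$ for every $r>\Rs$.
\end{proof}

\subsection{An example attaining both terms}

A rescaling of the $\ell_\infty$ example in \cite[Section~4.1]{dwork} attains $\Rs$ in the plane for any prescribed $0<\mu<G$. Define $b>0$ by $G^{-2}+b^{-2}=\mu^{-2}$, and let $f(u,v)=\max\{G|u|,b|v|\}$ on $C=\R^2$. Then $u^2+v^2\leq f(u,v)^2/\mu^2$, so the origin is a weak sharp minimum with modulus $\mu$.

The vector $(\pm G,0)$ is a subgradient wherever $f(u,v)=\pm Gu$. Alternating these two subgradients produces the cycles
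\begin{equation*}
 (0,0)\leftrightarrow(-\alpha G,0)\qquad\text{and}\qquad(\alpha G/2,\ \delta_0/b)\leftrightarrow(-\alpha G/2,\ \delta_0/b).
\end{equation*}
The largest distance to the origin is $\alpha G$ on the first cycle and $\delta_0/\mu=\alpha G^2/(2\mu)$ on the second.

\section{Discussion}

The proof in \cite{dwork} is already elementary, and the present one starts from the same one-step inequality. This is natural, because $Q_{\delta,\alpha}$ is defined as the supremum of that inequality's right-hand side over $S_\delta$. The simplification lies in passing from one step to the whole trajectory: the sum that proves entrance also proves confinement, once it is started at the last visit. Table~\ref{tab:compare} lists the arguments that are replaced.

\begin{table}[ht]
\centering
\caption{Arguments used beyond the one-step inequality.}
\label{tab:compare}
\small
\begin{tabular}{p{0.21\linewidth}p{0.39\linewidth}p{0.29\linewidth}}
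\toprule
Result & Dwork et al.\ \cite{dwork} & This note\\
\midrule
Hausdorff confinement & A summation for entrance, a one-step lemma, and a two-case induction & The sum \eqref{eq:sum}\\[3pt]
Asymptotic inequalities & Compactness of sublevel sets and right-continuity of their maxima & Scaling along a segment\\[3pt]
Weak sharp minima & A quadratic estimate, a further induction, and a further summation & The quadratic estimate alone\\
\bottomrule
\end{tabular}
\end{table}

The last-visit argument also explains the form of the original radius. The induction starts at the entrance point, so its radius must cover that point, and this produces the term $H_\delta$. Each later iterate is controlled by the step taken at the preceding visit to $S_\delta$, and so by $Q_{\delta,\alpha}$ alone.

\end{document}
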